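# The Outcome of Coordinate Ascent for Constrained Shortest Paths Is Undecidable, Even When the Link Costs Are Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the CSP($k$) problem every link of a network has a cost and $k$ delays, and a cheapest path meeting $k$ delay bounds is sought. The GEN-LARAC algorithm attacks the Lagrangian dual by exact coordinate ascent. The ascent always converges, and in experiments its limit is close to the dual optimum. We prove that it is undecidable whether the limit is within 1% of the optimum or below 1% of it, and that perturbing the costs and bounds does not help. The proof uses one fixed graph, a large constant $k$, and delays chosen by the reduction. It holds simultaneously for all link costs in a prescribed range $[1,H]$ and all bounds in an interval. It covers the cyclic order of coordinates and, with probability 0.99, the uniformly random order. If the reduction chooses the costs, four constraints suffice for the cyclic order, and six suffice for every order that uses each coordinate infinitely often. For two constraints and the cyclic order, termination is decidable and the limit can be computed exactly.

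## 1 Introduction

Routing with Quality of Service guarantees calls for a cheap path whose delays stay within given bounds. This Constrained Shortest Path problem is NP-hard, and many practical methods begin by solving its Lagrangian dual. For one constraint this is done by the method of Handler and Zang [6], known as LARAC after Jüttner et al. [7]. For several constraints, Mehlhorn and Ziegelmann [9] use cutting planes.

Xiao, Thulasiraman and Xue [17] proposed GEN-LARAC, whose main loop optimizes one multiplier at a time with LARAC. They proved that the loop converges to a pseudo optimal point, that is, a point where no single multiplier can be improved. Only after the loop ends does the algorithm test optimality and look for another direction. On networks with random weights between 2 and 200, the pseudo optimal values they report are within about 7% of the optimum. This raises three questions. When does the loop end? How good is its limit? Can randomness of the data explain the experiments?

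Warga [16] showed that coordinate search can stall on a nonsmooth convex function. Powell [11] showed that it can cycle on a nonconvex function, and Bolte and Pauwels [3] that its iterates need not converge on a smooth convex one. For maxima of affine functions, Voráček and Werner [15] proved convergence under a boundedness assumption. They also showed that a pass with all steps shorter than $\epsilon$ occurs within $O(1/\epsilon)$ passes, which does not bound the distance to the limit. Boche, Pohl and Poor [2] obtained negative computability results for block coordinate methods on general computable functions. In our setting the problem is a linear program, and for integer data each step is a rational calculation.

Predicting the run of the simplex method is also known to be hard in the worst case [4], [5]. For a suitable pivot rule, however, small random perturbations of the data give polynomial expected time [14]. Hardness for exactly tuned data therefore says little about the third question.

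In this paper we prove undecidability on an open set of costs and bounds. We fix a range $[1,H]$ and construct one graph, with a large constant number of constraints, in which a Turing machine is written into the delays alone. For all link costs in the range and all bounds in an interval, the cyclic ascent nearly reaches the optimum if the machine halts. Otherwise it runs forever far below the optimum (Theorem 2). The same holds with high probability for a uniformly random order. So no probability distribution on these costs and bounds makes the outcome predictable. The delays are not perturbed.

The construction also gives a network whose limit value is uncomputable for all rational costs and bounds in these ranges (Theorem 4). It gives PSPACE-hardness when the iterates need only polynomially many bits (Theorem 5).

We borrow the simulation of machines by piecewise affine maps [8], [10] and the stack encoding of [12]. The use of a shrinking scale to link halting with convergence appears in [1], and Theorem 4 uses Specker's argument [13]. Our main tools are Lemma 4 and Theorem 3. The first makes coordinate search on a convex function follow a piecewise linear recurrence under every schedule. The second uses one pass of line searches to reduce unknown costs to a common shift and scale.

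Section 2 gives definitions and treats $k=2$. Section 3 proves the results above. Section 4 lowers $k$ to four, or to six for arbitrary schedules, when the costs may be chosen. Section 5 lists what remains open.

## 2 Problem Definition and Preliminaries

We use the notation of [17]. A path $p$ from the source to the target has a cost $c(p)$ and delays $d_1(p),\dots,d_k(p)$, each a sum of nonnegative link weights. Given bounds $r_1,\dots,r_k$, put

$$L(\Lambda)=\min_p\Big\{c(p)+\sum_{i=1}^k\lambda_i\,(d_i(p)-r_i)\Big\},\qquad OPT=\max_{\Lambda\ge0}L(\Lambda).$$

All our instances have a path meeting the bounds, and satisfy $|d_i(p)-r_i|\ge1$ for all $p$ and $i$. In [17] the latter is ensured by making delays even and bounds odd. Consequently $L$ has a unique maximizer over each single multiplier.

A *schedule* is a sequence $i_0,i_1,\dots$ in which each of $1,\dots,k$ occurs infinitely often. It is *orderly* if the first occurrences of $1,\dots,k$ come in that order.

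**Algorithm 1** The ascent under a schedule

> Step 1: $\Lambda^0\leftarrow(0,\dots,0)$.
>
> Step 2: For $t=0,1,\dots$, obtain $\Lambda^{t+1}$ from $\Lambda^t$ by maximizing $L$ over $\lambda_{i_t}\ge0$.

The main loop of GEN-LARAC is the ascent under the cyclic schedule, which is orderly. We say that the ascent *terminates* if $\Lambda^t$ is eventually constant.

A move of length $\delta$ raises $L$ by at least $\delta$ [17, Lemma 8], and $L$ never exceeds the cost of a feasible path. Hence $\Lambda^t$ converges. We write $POPT=\lim_t L(\Lambda^t)$.

**Theorem 1.** *For $k=2$, integer data and the cyclic schedule, the limit multiplier is rational. There is an algorithm that computes it and decides whether the ascent terminates.*

*Proof.* See the Appendix. □

It is convenient to minimize convex functions. Coordinate $i$ is *locked* at $x$ for $f$ if $x$ is the unique minimizer of $f$ on the line through $x$ in direction $i$. For a maximum of affine functions, this means that among those attaining the maximum at $x$, one has a positive and one a negative $i$th coefficient.

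Let $f(\tau)=\max_p\{A_p\cdot\tau-c_p\}$, where the $A_p$ are the rows of a rational matrix $A$ and $c_p\ge0$. Given an integer $H\ge1$, choose a positive integer $N$ such that every nonzero entry of $NA$ is an even integer of absolute value greater than $H$. Let $R\ge0$ be even and at least every entry of $NA$.

The *network of $f$* consists of internally disjoint source–target paths, one for each row $p$, with

$$c(p)=c_p,\qquad d_i(p)=R-NA_{pi},\qquad r_i=R+e_i,\quad e_i\in[1,H].$$

The delays are placed on the first link of each path. A row $A_p\ge0$ gives a feasible path.

**Lemma 1.** *In this network $L(\Lambda)=-f(N\Lambda)-e\cdot\Lambda$. If coordinate $i$ is locked at $N\Lambda$ for $f$, then $\Lambda$ is the unique maximizer of $L$ on the line through $\Lambda$ in direction $i$.*

*Proof.* The formula follows by substitution. At a locked coordinate, the one-sided derivatives of $f(N\Lambda)$ in both directions are positive. They are absolute values of entries of $NA$, so they exceed $H\ge e_i$. Thus the concave function $L$ strictly decreases in both directions. □

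To identify the result of a line search, it therefore suffices to exhibit a nonnegative point on the line at which the coordinate is locked.

## 3 Undecidability for Arbitrary Link Costs

Throughout this section we fix an integer $H\ge2$ and a rational $\eta\in(0,1/2)$. Given $R$, costs and bounds are *admissible* if every link cost lies in $[1,H]$ and every bound lies in $[R+1,R+H]$.

**Theorem 2.** *There are a number $k$, a graph $G$, and an algorithm that maps each Turing machine $T$ to even delays on $G$ and an even integer $R$, such that the following holds for all admissible costs and bounds and every orderly schedule.*

1. *If $T$ halts on the empty input, then $POPT\ge(1-\eta)\,OPT$.*
2. *Otherwise the ascent does not terminate, and $POPT\le\eta\,OPT$.*

*With a larger constant $k$, the same conclusions hold with probability at least $1-\eta$ when the indices $i_t$ are independent and uniform.*

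The proof is completed in Sect. 3.4.

### 3.1 From Machines to Recurrences

A *form* is a maximum of finitely many linear functions with rational coefficients. Sums and maxima of forms are forms.

**Lemma 2.** *Let $K_1,\dots,K_m$ be rational polyhedral cones, any two of which meet only in $0$. Let $\psi_1,\dots,\psi_m$ be rational linear functions. Then there are forms $P,Q\ge0$ with $P-Q=\psi_a$ on $K_a$ for every $a$.*

*Proof.* Describe $K_b$ by homogeneous linear inequalities, and let $D_b\ge0$ be their largest violation. This is a form that vanishes exactly on $K_b$. For $a\ne b$, it is positive on the compact set of unit vectors of $K_a$. So for a large integer $\mu$ we have $\psi_b-\mu D_b\le\psi_a$ on $K_a$, for all $a$ and $b$.

Hence $\max_b(\psi_b-\mu D_b)$ equals $\psi_a$ on $K_a$. This function is $P-Q$ with

$$P=\max_b\Big(\psi_b+\mu\sum_{a\ne b}D_a\Big),\qquad Q=\mu\sum_aD_a.$$

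Adding a large multiple of the $\ell_1$ norm to both makes them nonnegative. □

A *machine* has a finite control and two stacks over the alphabet $\{1,3\}$. The state and the two top symbols, with "empty" counted as a symbol, determine a transition. The transition sets the new state and pushes, pops or leaves each stack. Such machines simulate Turing machines with polynomial overhead.

Our machines run forever, and each transition carries a *factor* $\sigma\in\{0,\frac1{16},1,16\}$. Given a rational $s_0>0$, let $s_j$ be $s_0$ times the product of the factors of the first $j$ transitions.

Encode a stack $a_1a_2\dots$, read from the top, as $\sum_ia_i4^{-i}$. The code lies in $\{0\}$, $[\frac14,\frac12]$ or $[\frac34,1]$, according to the top symbol. Pushing or popping a known symbol is an affine map. Let $\alpha_j,\beta_j$ be the two codes after $j$ transitions.

Number the transitions $1,\dots,m-1$. Let $\pi_j$ be the number of the $j$th one executed, with $\pi_0=0$, so that $\pi_j$ determines the current state. Put $\xi_j=(2\pi_j+\alpha_j)/(2m)\in[0,1]$. The *trace* of the run is the sequence

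$$v_{3j}=8s_j,\qquad v_{3j+1}=(6+\xi_j)s_j,\qquad v_{3j+2}=(2+\beta_j)s_j. \tag{1}$$

Its sum $V=\sum_tv_t$ lies between $16\sum_js_j$ and $18\sum_js_j$.

**Lemma 3.** *For every machine there are forms $P,Q\ge0$ on $\mathbb R^3$ such that every trace satisfies $v_{t+3}=(P-Q)(v_t,v_{t+1},v_{t+2})$.*

*Proof.* Write $s,\xi,\beta$ for the values at time $j$, and $\xi',\beta'$ for those at time $j+1$. Let $\sigma$ be the factor in between. Three consecutive terms have one of the following shapes.

| Shape | Triple | Next term | Second entry / first entry |
|---|---|---|---|
| I | $s(8,\ 6+\xi,\ 2+\beta)$ | $8\sigma s$ | in $[3/4,\,7/8]$ |
| II | $s(6+\xi,\ 2+\beta,\ 8\sigma)$ | $\sigma s(6+\xi')$ | in $[2/7,\,1/2]$ |
| III | $s(2+\beta,\ 8\sigma,\ \sigma(6+\xi'))$ | $\sigma s(2+\beta')$ | in $[8\sigma/3,\,4\sigma]$ |

For shape I, and for shape II with $\sigma>0$, fix $\pi_j$ and the two top symbols. This fixes $\sigma$, makes $\xi'$ affine in $\xi$, and confines $(\xi,\beta)$ to a closed rectangle. For shape III with $\sigma>0$, fix $\pi_{j+1}$. This fixes $\sigma$, makes $\beta'$ affine in $\beta$, and confines $(\xi',\beta)$ to a closed rectangle. Within a shape, different choices give disjoint rectangles.

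Letting $s\ge0$ vary, and the two parameters range over the rectangle, gives a rational polyhedral cone. On it, $s$ and its products with the two parameters are linear functions of the triple. Hence so is the next term.

For $\sigma=0$ we use one cone for shape II, with $\xi,\beta\in[0,1]$, and the ray through $(1,0,0)$ for shape III. On these the next term is $0$.

The ratio in the last column identifies the shape, and for shape III it also identifies $\sigma$. For shape II, the ratio of the third entry to the second identifies $\sigma$. Except on the two special cones, a nonzero triple then determines $s$ and its rectangle. So distinct cones meet only in $0$, and Lemma 2 applies. □

### 3.2 From Recurrences to Coordinate Search

Let $d\ge2$. Let $Z$ denote either $\{0\}$ or the line of constant vectors, in whichever dimension is under discussion. Let $P,Q\ge0$ be forms on $\mathbb R^d$ that vanish on $Z$, and put

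$$\varphi(y)=y_d+P(y)-Q(y).$$

A sequence $u_0\ge u_1\ge\cdots$ is a *$C$-steady solution* if, for all $t$,

$$u_{t+d}=\varphi(u_t,\dots,u_{t+d-1}),\qquad \operatorname{dist}_\infty\big((u_t,\dots,u_{t+d}),Z\big)\le C\,(u_t-u_{t+1}). \tag{2}$$

We store such a sequence in one of two layouts.

- *Plain layout:* $k=d+1$ and $w_t=u_t$.
- *Midpoint layout:* $k=2d$, $w_{2t}=u_t$ and $w_{2t+1}=(u_t+u_{t+1})/2$.

Number the positions of $\mathbb R^k$ modulo $k$. Let $X_t$ hold $w_j$ in position $j$, for $t\le j<t+k$. Thus $X_{t+1}$ arises from $X_t$ by lowering position $t$ from $w_t$ to $w_{t+k}$.

**Lemma 4.** *Given $P,Q,Z,C$ and a layout, there is a form $F$ on $\mathbb R^k$ such that, for every $C$-steady solution and every $t\ge0$:*

1. *$w_t\le F(X_t)\le w_t+(w_t-w_{t+1})/4$;*
2. *position $t-1$ is locked at $X_t$ for $F$;*
3. *in the midpoint layout, every position other than $t$ is locked at $X_t$ for $F$.*

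*Proof.* For $y\in\mathbb R^d$ and $z\in\mathbb R$, define

$$h(y;z)=\max\{z-y_d+2Q(y),\ y_d-z+2P(y)\}=|z-\varphi(y)|+P(y)+Q(y).$$

This is a nonnegative form that vanishes on $Z$. Its unique minimizer in $z$ is $\varphi(y)$.

For a position $a$ and a point $x\in\mathbb R^k$, write $z_l=x_{a+l}$. In the plain layout let $h_a(x)=h(z_0,\dots,z_{d-1};z_d)$. In the midpoint layout let

$$h_a(x)=h(z_0,z_2,\dots,z_{2d-2};\,2z_{2d-1}-z_{2d-2})+\mu\sum_{l=1}^{d-1}|z_{2l-2}-2z_{2l-1}+z_{2l}|\qquad(a\text{ even}),$$

$$h_a(x)=\sum_{l=1}^{d-1}|z_{2l-1}-2z_{2l}+z_{2l+1}|\qquad(a\text{ odd}).$$

Here the integer $\mu$ exceeds the Lipschitz constant of the first term in each variable. The parity of $a$ is well defined because $k$ is even.

Take $x=X_t$ and $a\equiv t$, so that $z_l=w_{t+l}$. We check that the positions in parts 2 and 3 are locked for $h_a$.

- In the plain layout, the recurrence locks $z_d$.
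- In the midpoint layout with $a$ even, the recurrence locks $z_{2d-1}$, which does not occur in the sum. Every term of the sum is zero. Changing one of $z_1,\dots,z_{2d-2}$ by $\delta$ raises the weighted sum by at least $\mu|\delta|$, so these are locked too.
- With $a$ odd, $h_a(X_t)=0$, and changing any one of $z_1,\dots,z_{2d-1}$ makes $h_a$ positive.

Each $h_b$ is Lipschitz and vanishes on $Z$. By (2), there is a constant $C'$ with $0\le h_b(X_t)\le C'(w_t-w_{t+1})$ for all $b$ and $t$. For the midpoint layout, note that $X_{2t}$ and $X_{2t+1}$ have entries in $[u_{t+d},u_t]$, and the relevant gap is $(u_t-u_{t+1})/2$.

Choose a rational $\kappa>0$ with $\kappa C'\le1/4$, and set

$$F(x)=\max_b\{x_b+\kappa h_b(x)\}.$$

At $X_t$, the term $b=a$ lies in the interval of part 1. Every other term is at most $w_{t+1}+(w_t-w_{t+1})/4\le w_t$. This proves part 1.

It also shows that $F(x)\ge x_a+\kappa h_a(x)$ holds with equality at $X_t$. So a position other than $a$ that is locked for $h_a$ is locked for $F$. □

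By part 2, a line search in position $t$ takes $X_t$ to $X_{t+1}$. By part 3, in the midpoint layout no other line search moves the point.

### 3.3 Removing the Dependence on the Costs

The linear pieces of $F$ all pass through one point, and perturbing the costs destroys this coincidence. We now make the ascent restore it.

**Theorem 3.** *Fix a machine and an integer $B\ge1$. There are a number $k$ and a graph $G$ with the following property. From initial stacks and a rational $s_0>0$ for which all $s_j\le1$, one can compute in polynomial time even delays and an even $R$ such that, for all admissible costs and bounds and every orderly schedule:*

1. *If $V=\infty$, some iterate has $L(\Lambda^t)\ge(1-\eta)\,OPT$.*
2. *If $V\le B$, then $POPT\le\eta\,OPT$, and the ascent terminates if and only if some $s_j$ is zero. Moreover $POPT=\rho_0+\rho_1V$ with $\rho_1>0$, where $\rho_0,\rho_1$ are rational when the costs and bounds are.*

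*Proof.* **The form.** Let $u_0=0$ and $u_{t+1}=u_t-v_t$. By Lemma 3, $u$ satisfies a recurrence as in (2) with $d=4$, whose forms depend only on consecutive differences. Take $Z$ to be the constant vectors. Since $v_{t+1}\le64v_t$, the solution is $C$-steady for an absolute constant $C$.

Lemma 4, in the midpoint layout, gives a form $F=\max\{\ell_1,\dots,\ell_n\}$ on $\mathbb R^8$, with linear $\ell_j$ depending only on the machine. Since all $s_j\le1$,

$$0\le w_t-w_{t+1}\le4,\qquad w_t\le F(X_t)\le w_t+1,\qquad X_0\in[-28,0]^8.$$

Applying the lemma to a constant sequence gives $F(z,\dots,z)=z$.

**The network.** The graph consists of the following internally disjoint paths:

- a path $p_0$ with one link;
- paths $p_1,\dots,p_n$ and $q_1,\dots,q_n$ with $2H$ links each;
- a path $p_\infty$ with at least $\max\{300H^2,\ (3H^2+B)/(\eta(1-\eta))\}$ links.

Write $c_\infty=c(p_\infty)$, which is at least the number of links of $p_\infty$. Choose an integer $M\ge\max\{16nH,H^2\}$ that exceeds every $|\ell_j|$ on $[-28,0]^8$.

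Let $k=2n+9$. The row of $p_\infty$ in $A$ is zero, and the other rows are given below. Here $\ell_{ji}$ is the coefficient of position $i$ in $\ell_j$.

| Column | Row $p_0$ | Row $p_j$ | Row $q_j$ |
|---|---|---|---|
| $a$, for $1\le a\le n$ | $-1$ | $M$ if $j=a$, else $-1$ | $1$ |
| $n+1$ | $-1$ | $-(M+2)$ | $M$ if $j=1$, else $1$ |
| $n+a$, for $2\le a\le n$ | $-1$ | $1$ | $M$ if $j=a$, else $-1$ |
| $2n+1$ | as $q_1$ | $\ell_j(X_0)+M$ | $\ell_j(X_0)-M$ |
| $2n+2+i$, for $0\le i\le7$ | as $q_1$ | $-\ell_{ji}$ | $-\ell_{ji}$ |

Take the network of $f(\tau)=\max_p\{A_p\cdot\tau-c(p)\}$, with $N\ge9H/\eta$. Its delays do not depend on the costs, and $p_\infty$ is feasible. By Lemma 1 we may follow the ascent in the variables $\tau=N\Lambda$.

Call $A_p\cdot\tau-c(p)$ the *height* of $p$. The *depth* of $p$ is the height of $p_0$ minus the height of $p$. Initially the depths of all $p_j$ and $q_j$, $1\le j\le n$, lie in $[H,2H^2]$.

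**The first $2n$ columns.** We increase each of these variables in turn, until the path with entry $M$ has depth zero. That depth falls at rate $M+1$, so each move has length at most $2H^2/(M+1)\le H/(8n)$. During a move, a path with entry $-1$ keeps its depth, and a path with entry $1$ loses at most $H/(4n)$.

- After column $n$, all $p_j$ have depth zero and all $q_j$ have depth at least $3H/4$.
- Column $n+1$ brings $q_1$ to depth zero and gives every $p_j$ the former depth of $q_1$. The other $q_j$ keep depth at least $H/2$.
- After column $2n$, all $q_j$ have depth zero and all $p_j$ have a common depth $\Delta\in[H/2,\,2H^2]$.

Throughout, $p_0$ has height at least $-5H/4>-c_\infty$, and no depth is negative. So $p_0$ attains the maximum in $f$.

After the move in column $b\le2n$, every column $b'\le b$ is locked. Its entry for $p_0$ is $-1$. It also has a positive entry for a path of depth zero: $p_{b'}$ if $b\le n$, $q_1$ if $b'\le n<b$, and $q_{b'-n}$ if $b'>n$. Therefore these are exactly the moves made under an orderly schedule.

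**Column $2n+1$.** Increase this variable to $\gamma=\Delta/(2M)\in(0,1]$. Both $p_j$ and $q_j$ now have height $-\theta+\gamma\ell_j(X_0)$, where

$$\theta=c(p_0)+\tau_1+\dots+\tau_{2n}+\Delta/2\in[1,\,3H^2].$$

The path $p_0$ has the same height as $q_1$.

For $x\le X_0$, let $\tau(x)\ge0$ have the first $2n+1$ entries just found, followed by the eight entries of $\gamma(X_0-x)$. At $\tau(x)$, both $p_j$ and $q_j$ have height $-\theta+\gamma\ell_j(x)$. Hence

$$f(\tau(x))=\max\{\gamma F(x)-\theta,\ -c_\infty\}. \tag{3}$$

The costs of the first $2n+1$ paths enter (3) only through $\theta$ and $\gamma$.

**The simulation.** Call $t$ *early* if $\gamma F(X_t)-\theta\ge-c_\infty$. The index $0$ is early. We claim that columns $1,\dots,2n+1$ are locked at $\tau(X_t)$ for every early $t$.

Some position is locked at $X_t$ for $F$, so two different functions $\ell_j,\ell_{j'}$ attain $F(X_t)$. Hence $p_j,p_{j'},q_j,q_{j'}$ all attain the maximum in $f$. By the table, each of the first $2n+1$ columns has entries of both signs in these four rows. This proves the claim.

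The claim for $t=0$ shows that the search in column $2n+1$ does end at $\tau(X_0)$. By the claim, (3) and Lemma 4, the ascent then visits $\tau(X_1),\tau(X_2),\dots$ for as long as the indices are early. It makes no other moves during that time.

**The optimum.** Since $p_\infty$ is feasible, $OPT\le c_\infty$. Conversely, suppose that $f(\tau(x))=-c_\infty$ and that the last eight entries of $\tau(x)$ are at most $c_\infty+32$. Then

$$\|\tau(x)\|_1\le H/4+1+8c_\infty+256\le9c_\infty,$$

and so

$$L(\tau(x)/N)\ge c_\infty-9Hc_\infty/N\ge(1-\eta)\,c_\infty. \tag{4}$$

The constant vector $x$ with entries $-c_\infty/\gamma$ meets these conditions. Thus $(1-\eta)c_\infty\le OPT\le c_\infty$.

**Part 1.** If $V=\infty$, there is a first index $t\ge1$ that is not early. The ascent reaches $\tau(X_{t-1})$, and stays there until it searches the line containing $\tau(X_t)$.

Since $t-1$ is early, $\gamma|w_{t-1}|\le\gamma+c_\infty-\theta\le c_\infty$. The entries of $X_t$ are at least $w_{t-1}-32$, so (4) applies to $x=X_t$. The line search attains at least this value.

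**Part 2.** If $V\le B$, then $\gamma F(X_t)-\theta\ge-B-3H^2\ge-c_\infty$, so every index is early. The points $X_t$ converge to the constant vector $X_\infty$ with entries $-V$. They are eventually constant exactly when some $s_j$ is zero. Finally,

$$POPT=\theta+\gamma V-e\cdot\tau(X_\infty)/N\le3H^2+B\le\eta(1-\eta)c_\infty\le\eta\,OPT.$$

The formula for $POPT$ is affine in $V$, with slope at least $\gamma(1-8H/N)>0$. Its coefficients are rational when the costs and bounds are. □

### 3.4 Consequences for the Algorithm

*Proof of Theorem 2.* Take a universal machine whose initial stack describes $T$. It uses the factor $1/16$ until $T$ halts and the factor $1$ afterwards. Let $s_0=1$. If $T$ halts, then $V=\infty$. Otherwise $V<20$ and no $s_j$ is zero. Apply Theorem 3 with $B=20$.

For the random schedule, choose an integer $W\ge k/\eta$ and replace column $i$ by $W^{k-i}$ copies. A copy of $i$ is drawn before any copy of a later column with probability at least $1-1/W$. So the sequence of original indices is an orderly schedule with probability at least $1-k/W\ge1-\eta$.

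The function $f$ depends only on the sum of the variables in each group of copies, and every move in the proof of Theorem 3 is an increase. The inequalities there use only $0\le e\cdot\tau\le H\|\tau\|_1$. Hence they remain valid. □

If the machine switches to the factor $0$ on halting, the same proof shows that, under an orderly schedule, the ascent terminates exactly when $T$ halts.

**Theorem 4.** *There is a graph with fixed even delays and a fixed $R$ such that, for all rational admissible costs and bounds and every orderly schedule, $POPT$ is not a computable real number. In particular, no computable function of $\epsilon$ bounds the number of steps needed to come within $\epsilon$ of $POPT$.*

*Proof.* Enumerate the pairs $(a,b)$ of positive integers by diagonals, so that the $i$th pair has $a,b\le i$. The machine works in stages, and stage $i\ge1$ begins with $s_j=16^{-i}$.

In stage $i$, it tests whether the $a$th Turing machine halts after exactly $b$ steps. If so, it writes $i-a$ marks on the first stack, with a delimiter on each stack. This takes polynomially many transitions in $i$, all with factor $1$.

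After a successful test, the machine moves the marks to the second stack with factor $16$ per mark. It then moves them back with factor $1/16$ per mark. This excursion raises $s_j$ to $16^{-a}$ and adds $O(16^{-a})$ to $\sum_js_j$. Every stage ends with one transition of factor $1/16$.

Each $a$ has at most one excursion. Hence all $s_j\le1$ and $V<\infty$. By Theorem 3 with $B\ge V$, it suffices to show that $V$ is not computable.

Suppose it were. Given $a$, we could find a $t$ with $\sum_{t'\ge t}v_{t'}<16^{-a}$. An excursion for $a$ produces a term $8\cdot16^{-a}$, so it reaches its peak before index $t$ or never occurs. This would decide the halting problem. □

As noted in [17], an endless loop requires unbounded precision. Bounded precision leaves the prediction problem hard.

**Theorem 5.** *There are a number $k$, a graph $G$, and a polynomial time map from quantified Boolean formulas to even delays and $R$, such that the following holds for all integer admissible costs and bounds and every orderly schedule.*

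1. *If the formula is true, some iterate has $L\ge(1-\eta)\,OPT$.*
2. *If it is false, the ascent terminates with $L\le\eta\,OPT$.*

*In both cases, all iterates with $L<(1-\eta)\,OPT$ have polynomial bit size. Distinguishing the two cases is therefore PSPACE-hard even at polynomial precision.*

*Proof.* Take a machine that evaluates the formula with stacks of length at most $b$ and at most $2^b$ transitions, where $b$ is polynomial in the input length. These transitions have factor $1$. Afterwards the machine idles, with factor $1$ if the formula is true and factor $0$ if it is false.

With $s_0=2^{-b}$ we get $V=\infty$ in the first case and $V\le36$ in the second. Apply Theorem 3 with $B=36$.

The iterates in question arise from the first $2n+1$ moves, or equal $\tau(X_t)/N$ for an early $t$. They are bounded by a constant. They have a common denominator of polynomial length, because all terms of (1) are multiples of $2^{-b}4^{-b}/(2m)$. □

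## 4 Four and Six Constraints

In Sect. 3 the number $k$ depends on the size of a universal machine. This dependence disappears if the reduction may choose the costs.

**Theorem 6.** *Let $\eta>0$ and $k\in\{4,6\}$. There is a graph with fixed even delays and odd bounds, and an algorithm that maps each Turing machine $T$ to nonnegative integer costs, such that:*

1. *If $T$ halts on the empty input, the ascent terminates at the unique maximizer of $L$.*
2. *Otherwise it does not terminate, and $POPT\le\eta\,OPT$ with $OPT>0$.*

*For $k=4$ this holds under the cyclic schedule. For $k=6$ it holds under every schedule.*

*Proof.* **The sequence.** Take a universal machine with all factors $1/16$ and with $s_0=1$. Arrange that, if $T$ halts, the machine first enters a special state after $J$ transitions, where $12$ divides $J$. Otherwise it never enters that state.

Let $u_t=v_t$, except that in the halting case

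$$u_{3J+3+i}=-2^is_J\qquad(i\ge0).$$

This sequence is strictly decreasing.

To obtain a recurrence, we modify the proof of Lemma 3. On the cones of shape I belonging to the special state, prescribe the next term $-s$. Add the three cones

$$s(6+\xi,\,2+\beta,\,-1),\qquad s(2+\beta,\,-1,\,-2),\qquad s(-1,-2,-4)\qquad(s\ge0;\ \xi,\beta\in[0,1]).$$

On these the next term is twice the last entry. Their sign patterns separate them from each other and from the old cones.

Lemma 2, applied to the next term minus $y_3$, gives $\varphi$ with $d=3$ and $Z=\{0\}$. By (1), the sequence is $8$-steady. Let $F$ be the form of Lemma 4, in the plain layout for $k=4$ and in the midpoint layout for $k=6$.

**The endpoint.** Let $K=2^b\ge18/\eta$, where $b$ is a positive integer with $b\equiv9\pmod{12}$. The sequence $-K,-2K,-4K,\dots$ is also an $8$-steady solution. Let $x^*$ be its initial point in the layout.

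If $T$ halts, then $u_t=-K$ at $t=7J+3+b$, which is divisible by $12$. So in either layout the points $X_t$ pass through $x^*$. Put

$$g(x)=\max\{F(x),\ F(x^*)+\|x-x^*\|_1/1000\}.$$

Then $x^*$ is the unique minimizer of $g$, and $g(x^*)=F(x^*)$.

Consider a point $X_t$ before $x^*$, or any $X_t$ if $T$ does not halt. Lemma 4 gives

- $F(X_t)\ge-K/2$ and $F(x^*)\le-3K/4$ in the plain layout;
- $F(X_t)\ge-3K/4$ and $F(x^*)\le-7K/8$ in the midpoint layout.

All entries of $X_t$ and $x^*$ lie in $[-8K,8]$, so $\|X_t-x^*\|_1\le96K$. Since $96K/1000<K/8$, we have $g(X_t)=F(X_t)$. As $g\ge F$ everywhere, positions locked for $F$ at these points, or at $x^*$, are locked for $g$.

**The network.** Take the network of

$$f(\tau)=D\,\big(g(X_0-\tau/D)-g(X_0)\big),$$

with $H=1$ and two links per path. The costs are nonnegative, and we choose the positive integer $D$ to make them integers. The slopes of $f$, and hence the delays and bounds, do not depend on $T$. One row has all entries $1/1000$, so the instance is feasible and $N\ge2000$.

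By Lemmas 1 and 4, the ascent visits the points $D(X_0-X_t)/N$ in order until $X_t=x^*$, and makes no other moves. For $\Lambda=D(X_0-x)/N\ge0$ we have

$$L(\Lambda)=D\,\big(g(X_0)-g(x)-\|X_0-x\|_1/N\big).$$

Since $1/N<1/1000$, the unique maximizer corresponds to $x^*$. This proves part 1.

The same formula gives $OPT\ge D(3K/4-96K/2000)\ge DK/2$. If $T$ does not halt, the points $X_t$ are distinct, $g(X_t)\ge0$ and $g(X_0)\le9$. Hence $POPT\le9D\le\eta\,OPT$. □

In exact arithmetic, GEN-LARAC therefore stops on these four-constraint instances exactly when $T$ halts. Its step for leaving a pseudo optimal point is never reached. With six constraints, all schedules produce the same sequence of distinct iterates.

## 5 Summary and Conclusion

We have shown that the limit guaranteed by the convergence theorem for GEN-LARAC cannot in general be computed, or even approximated within a constant factor. For a large constant number of constraints, this holds throughout a box of link costs and bounds, under every orderly schedule. The approximation result also holds, with high probability, under the uniformly random schedule. An explanation of the good experimental behavior must therefore use properties of the delays or of the graph.

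With chosen costs, termination under the cyclic schedule is decidable for two constraints and undecidable for four. We have not settled $k=3$. We also do not know whether undecidability survives a random perturbation of the delays. Finally, our theorems concern exact line searches. They make no claim about variants that cut the loop short at a tolerance and continue in other directions.

## Appendix: Proof of Theorem 1

*Proof.* For fixed $\lambda_2$, the maximizing $\lambda_1$ is $\max\{0,\max_p\min_qx_{pq}(\lambda_2)\}$. Here $p$ ranges over paths with $d_1(p)>r_1$, and $q$ over paths with $d_1(q)<r_1$. The affine function $x_{pq}$ gives the value of $\lambda_1$ at which their terms in $L$ agree. A symmetric formula holds for $\lambda_2$.

One pass therefore acts on $\lambda_2$ by a continuous map $\Psi$ of $[0,\infty)$ with finitely many rational affine pieces. We can compute $\Psi$ by listing the paths. Put $z_n=\Psi^n(0)$. The ascent terminates if and only if $z_{n+1}=z_n$ for some $n$.

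The fixed points of $\Psi$ form finitely many closed intervals, possibly single points, with rational endpoints. For each endpoint $b$, compute an interval $J_b$ that is a neighborhood of $b$ in $[0,\infty)$ and on which $\Psi$ is affine on each side of $b$. Then

$$\Psi(b+\omega y)-b=\omega\,(\Psi(b+y)-b) \tag{5}$$

whenever $\omega>0$ and both arguments lie in $J_b$.

Call $(n,l,b)$, with $l\in\{1,2\}$, a *certificate* if $z_n,\dots,z_{n+l}\in J_b\setminus\{b\}$ and $z_{n+l}-b=\omega(z_n-b)$ for some $0<\omega<1$. Given a certificate, (5) yields $z_{j+l}-b=\omega(z_j-b)$ for all $j\ge n$, by induction. The sequence then converges to $b$ and is never constant.

Conversely, suppose that the ascent does not terminate. By Sect. 2, $z_n$ converges to a fixed point $b$. No $z_n$ is fixed, so $b$ is one of the endpoints, and eventually $z_n\in J_b\setminus\{b\}$. Two of any three consecutive such terms lie on the same side of $b$. This gives $z_{n+l}-b=\omega(z_n-b)$ with $l\le2$ and $\omega>0$. By (5) the relation persists, and convergence forces $\omega<1$. So a certificate exists.

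The algorithm computes $z_0,z_1,\dots$ until two consecutive terms agree or a certificate appears. Either event decides termination and gives the rational limit of $\lambda_2$. The formula for $\lambda_1$ then gives the other coordinate. □
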